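# The Exact Cost of Time-Varying Participation in Local SGD for Over-parameterized Models

Claude

*Autonomous unpublished manuscript*

**Abstract—** In an over-parameterized model all agents share a minimizer, so uneven participation does not bias Local SGD. One may therefore expect that participation probabilities which drift within a factor $\kappa$ cost only a constant. We show that, for the model held by the server, they change the exponent of the convergence rate, and we determine that exponent exactly. After $R$ rounds with tuned stepsizes, the worst-case loss is $R^{-\alpha+o(1)}$, where $\alpha=2/(\kappa+1)$ for smooth convex losses. The lower bound holds under the strong growth condition, for any number of local steps, any cohort size and any schedule of effective stepsizes up to $1/L$. For least squares, with drift measured by the expected loss of the cohort, the exact exponent is $4\sqrt\kappa/(1+\sqrt\kappa)^2$. The latter is also the exact exponent for decentralized SGD with convex losses when the expected Laplacian of the network drifts within a factor $\kappa$.

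## I. Introduction

A federated server rarely controls which agents take part in a round. Availability follows the time of day and the state of the links, and an attacker may influence it.

Qin, Yevale and Etesami [1] showed that over-parameterization makes Local SGD robust to one benign form of partial participation. Under the strong growth condition and uniform sampling, the best iterate has expected squared gradient norm $\mathcal O(1/R)$, as it does with full participation. They left open what happens when sampling is not uniform or link failures are not i.i.d.

There is a good reason for optimism. If one model fits all the data, then every positive weighting of the agents has the same minimizers. For convex losses, a fixed non-uniform weighting indeed costs only a constant. So does a drifting weighting, provided that one outputs the average of the whole training history.

However, the model that the server broadcasts and the agents use is the current one. We show that its round complexity for accuracy $\epsilon$ rises from about $\epsilon^{-1}$ to $\epsilon^{-(\kappa+1)/2+o(1)}$ when the probabilities drift within a factor $\kappa$. This happens even though no agent is ever starved and the probabilities change only $\mathcal O(\log R)$ times.

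### A. Related Works

Fast rates under interpolation were established for SGD in [2], [3] and for Local SGD in [1], [4]. Minimax bounds for federated optimization under interpolation appear in [5]. Cyclic, arbitrary and non-stationary participation are studied in [6]–[8] without interpolation, where the main difficulty is bias.

The closest results concern the last iterate of SGD with i.i.d. samples: [9] treats least squares, and [10], [11] treat smooth convex losses. Under interpolation, the exponent in [10] is $1-\eta L/2$, which tends to one as the stepsize $\eta$ decreases. The slowdown found here persists as $\eta\to0$. Unrestricted task orders are known to cause catastrophic forgetting in linear regression [12]. To our knowledge, no exact exponent was known for bounded drift, in either the federated or the network setting.

Our upper bound uses the moving comparison point of Zamani and Glineur [13], which refines the argument of [14]. Specifying a hard instance through a Gram matrix is an idea from performance estimation [15]. Exponents that depend on a ratio of coefficient bounds have a classical analogue in elliptic regularity [16].

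### B. Contributions and Organization

Define

$$\alpha_c=\frac{2}{\kappa+1},\qquad \alpha_q=\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}=1-\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2 .$$

- Theorem 1 gives the last-iterate rates $\tilde{\mathcal O}(R^{-\alpha_c})$ for convex losses and $\tilde{\mathcal O}(R^{-\alpha_q})$ for quadratic losses. Participation may be chosen adaptively.
- Theorem 2, the main result, shows that neither exponent can be improved. The convex instance is a Huber regression problem in dimension $\mathcal O(\log R)$. It satisfies the strong growth condition of [1], and neither the growth constant nor the number of agents depends on $R$.
- Theorem 3 shows that $\alpha_q$ is the exact exponent for decentralized SGD over drifting networks.

Unlike [1], we assume convexity throughout. Section II states the model. Section III proves the bounds for Local SGD, and Section IV treats networks. Section V evaluates the exponents, and Section VI concludes.

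## II. Problem Formulation

A set of $n$ agents seeks to minimize

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}f_i(x,\xi),\qquad x\in\mathbb R^d .$$

**Assumption 1 (Interpolation).** Every $f_i(\cdot,\xi)$ is convex, $L$-smooth and nonnegative, and all of them vanish at a common point $x^*$.

We translate so that $x^*=0$, and we write $D=\|x_0-x^*\|$. In the *convex case* we put $\alpha=\alpha_c$. In the *quadratic case*, where in addition $f_i(x)=\frac12\langle x,A_ix\rangle$, we put $\alpha=\alpha_q$. Any nonnegative $L$-smooth function $g$ satisfies

$$\|\nabla g(x)\|^2\le 2Lg(x),\qquad g(x)\le 2g(z)+L\|x-z\|^2 .\tag{1}$$

In round $r$, a cohort $S_r$ of $S$ agents participates. Given the past, agent $i$ belongs to it with probability $Sp_i(r)$, and the cohort is independent of the fresh data samples. The probability vector $p(r)$ may depend on the past. We write $\mathbb E_r$ for expectation given the past, and $g_r=\sum_ip_i(r)f_i$ for the expected loss of the cohort.

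**Assumption 2 (Bounded drift).** There are constants $0<a\le b$ such that $af\le g_r\le bf$ for all $r$. We set $\kappa=b/a$ and $\delta=(\kappa-1)/(\kappa+1)$.

Assumption 2 holds in particular if

$$a\le np_i(r)\le b\quad\text{for all } i,r.\tag{2}$$

It also allows agents to be absent, as long as the others represent them. Uniform sampling has $\kappa=1$.

The strong growth condition of [1] is

$$\mathbb E_{\xi}\|\nabla f_i(x,\xi)\|^2\le\rho\|\nabla f(x)\|^2\quad\text{for all }i,x.\tag{3}$$

Our upper bounds do not need (3).

## III. Convergence of Local SGD

We study the algorithm of [1] under this participation model.

**Algorithm 1: Local SGD with time-varying participation.** For $r=0,\dots,R-1$:

1. Each $i\in S_r$ sets $x^i_{r,0}=x_r$.
2. It computes $x^i_{r,k+1}=x^i_{r,k}-\eta_l\nabla f_i(x^i_{r,k},\xi^i_{r,k})$ for $k=0,\dots,K-1$.
3. The server sets $x_{r+1}=x_r+\frac{\eta_g}{S}\sum_{i\in S_r}(x^i_{r,K}-x_r)$.

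We take $\eta_l>0$ and $\eta_g\ge1$, and call $\eta=K\eta_l\eta_g$ the effective stepsize. When the stepsizes follow a deterministic schedule, we write $\eta_r$. In the proofs, local iterates are defined for all agents, whether or not they participate.

### A. Convergence Rate Analysis

**Theorem 1.** Let Assumptions 1 and 2 hold, and use constant stepsizes with $\beta:=\alpha-84\kappa\eta L>0$. Then

$$\mathbb Ef(x_R)\le\frac{10D^2}{a\eta R^{\beta}} .$$

In particular, if $\ln R>1/\alpha$ and $\eta=1/(84\kappa L\ln R)$, then

$$\mathbb Ef(x_R)\le \frac{840e\,\kappa LD^2\ln R}{aR^{\alpha}} .$$

The proof uses three lemmas. For a differentiable function $\Psi$, write

$$\mathcal T_\beta\Psi(x,z)=(1-\beta)\Psi(z)-\tfrac\beta2\langle\nabla\Psi(z),x-z\rangle .$$

**Lemma 1.** Let $0<\beta\le1$, and let $\Psi\ge0$ be convex and differentiable with $\Psi(x^*)=0$. Suppose that

$$\mathbb E_r\|x_{r+1}-z\|^2\le\|x_r-z\|^2+\mathcal T_\beta\Psi(x_r,z)$$

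for every $r$ and every $z$ known at the start of round $r$. Then some random point $z$ satisfies

$$\mathbb E\big[\|x_R-z\|^2+\Psi(z)\big]\le5D^2R^{-\beta}.$$

*Proof:* Set $s_{R-1}=u_{R-1}=1$. For $r=R-1,\dots,0$, define

$$\theta_r=\frac{\beta}{2(s_r+1-\beta)},\qquad u_{r-1}=\frac{u_r}{(1+\theta_r)^2},\qquad s_{r-1}=(1+\theta_r)^2(s_r+1-\beta).$$

Let $z_{-1}=x^*$ and $z_r=(z_{r-1}+\theta_rx_r)/(1+\theta_r)$. Then

$$x_r-z_{r-1}=(1+\theta_r)(x_r-z_r),\qquad z_r-z_{r-1}=\theta_r(x_r-z_r).$$

Put $V_r=u_r\big(\|x_{r+1}-z_r\|^2+s_r\Psi(z_r)\big)$. The hypothesis and convexity give

$$\mathbb E_rV_r\le u_{r-1}\|x_r-z_{r-1}\|^2+u_{r-1}s_{r-1}\big[\Psi(z_r)+\langle\nabla\Psi(z_r),z_{r-1}-z_r\rangle\big]\le V_{r-1}.$$

Hence $\mathbb EV_{R-1}\le u_{-1}D^2$, and it remains to bound $u_{-1}$.

We have $s_{r-1}=s_r+1+\beta\theta_r/2$ and $\theta_r\le1/(2s_r)$. Thus $s_r\ge R-r$, and

$$\ln\frac{u_r}{u_{r-1}}\ge2\theta_r-\theta_r^2\ge\frac{\beta}{s_r+1}-\frac1{4s_r^2}\ge\beta\ln\frac{s_{r-1}+1}{s_r+1}-\frac1{2s_r^2}.$$

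Summing over $r$ yields $u_{-1}\le e^{\pi^2/12}(2/R)^\beta\le5R^{-\beta}$. ∎

Let $G_g(x,z)$ denote $g(z)-g(x)$ in the convex case and $\langle\nabla g(x),z-x\rangle$ in the quadratic case. The next lemma is the source of the two exponents.

**Lemma 2.** Let $f,g$ be nonnegative, convex and differentiable, with $af\le g\le bf$. In the quadratic case, let both be quadratic forms. If $\varepsilon\ge0$ and $0<\beta\le\alpha-6\kappa\varepsilon$, then

$$2G_g(x,z)+\varepsilon\big(g(x)+g(z)\big)\le c\,\mathcal T_\beta f(x,z)\tag{4}$$

for some $c\ge b$ that depends only on $a,b,\beta$.

*Proof:* In the convex case, take $c=2(a+b)$. By convexity, the right side of (4) is at least $c(1-\beta/2)f(z)-(c\beta/2)f(x)$. The left side is at most $(2b+\varepsilon b)f(z)-(2a-\varepsilon b)f(x)$. Comparing coefficients, (4) follows from $(a+b)\beta\le2a-\varepsilon b$.

In the quadratic case, let $(\cdot,\cdot)$ and $|\cdot|$ be the semi-inner product and seminorm defined by $\nabla^2f$. Put $w=z-x$, $t=1-\beta$ and $c=2(a+b)/(1+t)$. The right side of (4) equals

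$$(a+b)\Big[(x,w)+\frac{t|x|^2+|w|^2}{1+t}\Big].$$

Since $a\nabla^2f\preceq\nabla^2g\preceq b\nabla^2f$, the left side is at most

$$(a+b)\Big[(x,w)+\delta|x||w|+\tfrac32\varepsilon\big(|x|^2+|w|^2\big)\Big].$$

As $3\varepsilon\le t<1$, it suffices to prove $\delta^2(1+t)^2\le4(t-3\varepsilon)(1-3\varepsilon)$. This in turn follows from

$$4t-\delta^2(1+t)^2\ge24\varepsilon .$$

The left side vanishes at $t=1-\alpha_q$, and its derivative on $[0,1]$ is at least $4(1-\delta^2)\ge4/\kappa$. Since $t\ge1-\alpha_q+6\kappa\varepsilon$, the inequality holds. ∎

**Lemma 3.** If $\eta L\le1/2$, then for every $z$ known at the start of round $r$,

$$\mathbb E_r\|x_{r+1}-z\|^2\le\|x_r-z\|^2+2\eta G_{g_r}(x_r,z)+14\eta^2L\big(g_r(x_r)+g_r(z)\big).$$

*Proof:* Fix $i$, and let $m_k^2=\mathbb E_r\|\nabla f_i(x^i_{r,k},\xi^i_{r,k})\|^2$. Smoothness and (1) give

$$m_k\le\sqrt{2Lf_i(x_r)}+L\eta_l\sum_{j<k}m_j .$$

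By induction, $m_k^2\le8Lf_i(x_r)$. Therefore

$$\mathbb E_r\|x^i_{r,k}-x_r\|^2\le8\eta^2Lf_i(x_r),\qquad\mathbb E_r\|x_{r+1}-x_r\|^2\le8\eta^2Lg_r(x_r).$$

In the convex case, convexity and smoothness give

$$\langle\nabla f_i(x^i_{r,k}),z-x_r\rangle\le f_i(z)-f_i(x_r)+\tfrac L2\|x^i_{r,k}-x_r\|^2 .$$

In the quadratic case, $\mathbb E_r\nabla f_i(x^i_{r,k})=A_i(I-\eta_lA_i)^kx_r$ and $\|I-(I-\eta_lA_i)^k\|\le\eta L$. Hence

$$\begin{aligned}\mathbb E_r\langle\nabla f_i(x^i_{r,k})-\nabla f_i(x_r),z-x_r\rangle&\le\eta L\|A_i^{1/2}x_r\|\,\|A_i^{1/2}(z-x_r)\|\\&\le\eta L\big(3f_i(x_r)+f_i(z)\big).\end{aligned}$$

Now expand $\|x_{r+1}-z\|^2$ around $x_r$, and average these bounds over $k$ and over $i$ with weights $p_i(r)$. ∎

*Proof of Theorem 1:* The condition $\beta>0$ implies $\eta L\le1/2$. By Lemmas 2 and 3 with $\varepsilon=14\eta L$, Lemma 1 applies with $\Psi=\eta cf$. For the point $z$ that it provides, (1) gives

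$$af(x_R)\le g_0(x_R)\le2bf(z)+L\|x_R-z\|^2\le\tfrac2\eta\big(\Psi(z)+\|x_R-z\|^2\big).$$

Taking expectations proves the theorem. ∎

*Remark.* If $p(r)$ is constant in time, the same proof applies with $g_0$ in place of $f$ and with $\kappa=1$. It gives the rate $\tilde{\mathcal O}(1/R)$. Under drift, Lemma 3 with $z=x^*$ and $\eta L\le1/14$ shows that the average of $x_0,\dots,x_{R-1}$ has expected loss at most $D^2/(a\eta R)$. The slowdown proved next therefore comes from the combination of drift and the use of the current model.

### B. Matching Lower Bounds

**Theorem 2.** Let $\kappa>1$ and $\alpha<\beta<1$. There is $c=c(\kappa,\beta)>0$ with the following property. For all $L,R,K,S$ and every schedule with $\eta_r\le1/L$, some instance with exact local gradients and $D>0$ satisfies Assumptions 1 and 2 and has

$$2L\,\mathbb Ef(x_R)\ge\mathbb E\|\nabla f(x_R)\|^2\ge\frac{cL^2D^2}{(1+L\sum_r\eta_r)^{\beta}}\ge\frac{cL^2D^2}{(1+R)^\beta}.\tag{5}$$

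The participation probabilities are fixed in advance. In the convex case, the instance also satisfies (2) and (3), with $n/S$ and $\rho$ depending only on $\kappa$ and $\beta$. Its dimension and the number of changes of $p(r)$ are $\mathcal O(\log(R+1))$.

From now on, the constants hidden in $\lesssim$ and $\asymp$ depend only on $\kappa$ and $\beta$.

In the convex instance, the model follows a polygonal path whose edges take geometrically less time while the loss grows geometrically. On each edge, the agents with large losses participate less often. The other agents pull the model toward the next vertex, where the loss is larger still. The first lemma shows that Algorithm 1 follows a prescribed path.

**Lemma 4.** Let the $f_i$ be convex and $\ell$-smooth, let local gradients be exact, and let $\eta_r\ell\le1/3$. Suppose that deterministic points satisfy $\bar x_0=x_0$ and

$$\bar x_{r+1}=\bar x_r-\eta_r\sum_ip_i(r)\nabla f_i(z^i_r),\qquad \ell\|z^i_r-\bar x_r\|\le N_r,\qquad\|\nabla f_i(z^i_r)\|\le N_r .$$

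Then $\mathbb E\|x_R-\bar x_R\|^2\le\frac6\ell\sum_r\eta_rN_r^2$.

*Proof:* Fix $r$ and write $\eta=\eta_r$, $N=N_r$. Put $d_{ik}=\nabla f_i(x^i_{r,k})-\nabla f_i(z_r^i)$ and $d_i^2=\frac1K\sum_k\|d_{ik}\|^2$. Then $\|x^i_{r,k}-x_r\|\le\eta(d_i+N)$. Cocoercivity of $\nabla f_i$ gives

$$\frac1K\sum_k\langle x_r-\bar x_r,d_{ik}\rangle\ge\frac{d_i^2}\ell-d_i\Big(\eta(d_i+N)+\frac N\ell\Big).$$

By Jensen's inequality, the increment of $x_r-\bar x_r$ has second moment at most $\eta^2\sum_ip_i(r)(d_i+2N)^2$. The expected increase of $\|x_r-\bar x_r\|^2$ is therefore at most

$$\frac\eta\ell\sum_ip_i(r)\Big(-d_i^2+4d_iN+\tfrac43N^2\Big)\le\frac{6\eta N^2}\ell .\qquad∎$$

The next lemma constructs the path. The threshold $\alpha_c$ appears as the condition for its Gram matrix to be positive definite.

**Lemma 5.** Let $\alpha_c<\beta<1$. There are $q\in(1,2]$, $\theta<\kappa$, and real numbers $\bar\sigma$ and $(\sigma_m)_{m\in\mathbb Z}$ such that:

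(a) $\sigma_0,\sigma_1>1$, all $|\sigma_m|\le\theta$, and $\sigma_m\to0$ as $|m|\to\infty$.

(b) $|\bar\sigma|\le\theta$, and $|q^{(1-\beta)m}\sigma_{-m}-\bar\sigma|\lesssim q^{-m}$ for $m\ge0$.

Moreover, for each $J\ge1$, the space $\mathbb R^{J+1}$ has a basis $e_0,\dots,e_J$ such that:

(c) $\|\sum_lt_le_l\|^2\asymp\sum_lq^{\beta l}t_l^2$.

(d) With $y_i=\sum_{l\ge i}e_l$ and $F_i=q^{-(1-\beta)i}$,

$$-q^{-j}\langle e_j,y_i\rangle=\sigma_{i-j}F_i\qquad(0\le j<J,\ 0\le i\le J).$$

*Proof:* The inequality $\beta>\alpha_c$ is equivalent to $\kappa-1>\kappa\big(1-\frac\beta{2-\beta}\big)$. By continuity, we can choose $1<\theta_0<\theta<\kappa$ and $\nu>\mu>1-\beta/2$ such that

$$(\theta-\theta_0)\Big(1-\frac\beta{2\nu}\Big)>\theta\Big(1-\frac\beta{2\mu}\Big).\tag{6}$$

Define

$$\gamma_\nu=(\theta-\theta_0)(1-q^{\beta/2-\nu}),\qquad\gamma_\mu=\theta(1-q^{\beta/2-\mu}),\qquad c_m=\gamma_\nu q^{-\nu|m|}-\gamma_\mu q^{-\mu|m|},$$

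$$\sigma_m=-q^{(1-\beta)m}\sum_{l\ge m}q^{\beta l/2}c_l,\qquad\bar\sigma=-\sum_{l\in\mathbb Z}q^{\beta l/2}c_l .$$

For $m\ge0$, summing the geometric series gives

$$\sigma_m=\theta q^{(1-\beta/2-\mu)m}-(\theta-\theta_0)q^{(1-\beta/2-\nu)m}.$$

These numbers lie in $(0,\theta)$ and tend to zero, and $\sigma_0=\theta_0$. As $q\downarrow1$, we have $\sigma_1\to\theta_0$, and $\sum_mc_m$ tends to twice the difference of the two sides of (6). Fix $q\le2$ with $\sigma_1>1$ and $\sum_mc_m>0$. The latter inequality implies

$$\gamma_\mu\sum_{l\ge1}q^{-\mu l}\le\gamma_\nu\sum_{l\ge0}q^{-\nu l}\le\theta-\theta_0 .$$

Hence, for $m\ge0$,

$$q^{(1-\beta)m}\sigma_{-m}=\theta_0-\sum_{l=1}^mq^{-\beta l/2}c_l\in[-\theta,\theta].$$

Since $\mu+\beta/2>1$, properties (a) and (b) follow.

Next, let $P_u(\omega)=\sum_mu^{|m|}\cos m\omega$ for $0<u<1$. The ratio

$$\frac{P_u(\omega)}{P_u(0)}=\Big(1+\frac{2u(1-\cos\omega)}{(1-u)^2}\Big)^{-1}$$

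is nonincreasing in $u$. Therefore

$$\sum_mc_m\cos m\omega\ge\frac{P_{q^{-\nu}}(\omega)}{P_{q^{-\nu}}(0)}\sum_mc_m>0 .$$

So the Toeplitz matrices $(c_{j-l})_{0\le j,l<J}$ have eigenvalues $\asymp1$, uniformly in $J$.

Add a last row and column with entries $\sum_{l\ge J}q^{\beta(l-J)/2}c_{l-j}$ for $j<J$. These entries are $\mathcal O(q^{-\mu(J-j)})$, so they form a vector of bounded norm. If the corner entry is a large enough constant, the enlarged matrix also has eigenvalues $\asymp1$. Choose the basis so that this is the Gram matrix of the vectors $q^{-\beta l/2}e_l$. Then (c) holds. For $j<J$ we also have

$$\langle e_j,y_i\rangle=q^{\beta j}\sum_{m\ge i-j}q^{\beta m/2}c_m,$$

which is (d). ∎

We now define the losses. Put $C_1=(1-q^{\beta-1})^{-1}$, and fix the following constants in order:

- an integer $M\ge3$ with $|\sigma_m|\le1/2$ whenever $|m|\ge M-1$;
- $\varepsilon>0$ with $\varepsilon C_1<\min\{\frac12,\ \kappa-\theta,\ \sigma_0-1,\ \sigma_1-1\}$;
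- an integer $m_0\ge1$ with $\kappa q^{-(1-\beta)m_0}\le\varepsilon/2$.

A stiffness $\Lambda\ge2$ will be chosen last. Until then, hidden constants do not depend on it.

Write $x=\sum_lt_le_l$ and $t_{-1}=0$. For $0\le i\le J$, let $\phi_i$ and $\psi_i$ be the Huber functions with $\phi_i(0)=\psi_i(0)=0$ and

$$\phi_i'(s)=\operatorname{clip}_{[-F_i,F_i]}(\Lambda q^{\beta i}s),\qquad\psi_i'(s)=\operatorname{clip}_{[-\varepsilon F_i,\varepsilon F_i]}(\Lambda q^{\beta i}s).$$

There are $M+3$ types of agents, with $S$ agents of each type:

- Type $m\in\{0,\dots,M-1\}$ has loss $\sum_{i\equiv m\ (\mathrm{mod}\ M)}\phi_i(t_i-t_{i-1})$.
- Type $M$ has loss $\sum_i\psi_i(t_i)$.
- Two further types have zero loss and serve to normalize the probabilities.

All losses are convex and nonnegative, and they vanish at $0$. By (c), they are $\ell$-smooth with $\ell\asymp\Lambda$. Also by (c), every differentiable $g$ satisfies

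$$\|\nabla g\|^2\asymp\sum_lq^{-\beta l}(\partial g/\partial t_l)^2 .\tag{7}$$

**Lemma 6.** At any point $x$, let $u_i=\phi_i'(t_i-t_{i-1})$ and $v_i=\psi_i'(t_i)$. Then

$$\sum_iq^{-\beta i}(u_i^2+v_i^2)\lesssim\|\nabla f(x)\|^2 .$$

Consequently, (3) holds with $\rho\lesssim1$.

*Proof:* Put $u_{J+1}=0$ and

$$b_l=(M+3)\frac{\partial f}{\partial t_l}=u_l-u_{l+1}+v_l,\qquad\Gamma_i=\sum_{l\le\min(i,J)}|b_l| .$$

We claim that

$$|u_i|\le2\Gamma_{i+m_0}+\tfrac12|u_{i+1}| .\tag{8}$$

By symmetry we may assume $u_i>0$, so that $t_i>t_{i-1}$.

*Case 1: $t_{i-1}<0$.* Let $l_0,\dots,i-1$ be the maximal run of indices ending at $i-1$ on which $t_l<0$. Then $u_{l_0}\le0$, and $v_l\le0$ on the run. The sum of $b_l$ over the run is thus at most $-u_i$, so $u_i\le\Gamma_i$.

*Case 2: $t_{i-1}\ge0$ and $u_i\le\varepsilon F_i$.* Then $v_i\ge u_i$, so $2u_i\le b_i+u_{i+1}$.

*Case 3: $t_{i-1}\ge0$ and $u_i>\varepsilon F_i$.* Suppose that $\Gamma_{i+m_0}<u_i/2$. Whenever $t_l>0$, we have $u_{l+1}\ge u_l-|b_l|$. Whenever $u_{l+1}>0$, we have $t_{l+1}>t_l$. Induction from $l=i$ therefore gives $u_l>u_i/2$ for all $i\le l\le\min(i+m_0,J+1)$. This contradicts either $u_{J+1}=0$ or $u_{i+m_0}\le F_{i+m_0}\le\varepsilon F_i/2$.

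This proves (8). Let $\|u\|_*^2=\sum_iq^{-\beta i}u_i^2$. Young's convolution inequality gives $\|(\Gamma_{i+m_0})_i\|_*\lesssim\|b\|_*$. Since $q^{\beta/2}<2$, (8) implies $\|u\|_*\lesssim\|b\|_*$. The identity defining $b_l$ then gives $\|v\|_*\lesssim\|b\|_*$. Both conclusions follow from (7). ∎

*Proof of Theorem 2, convex case:* The final instance is the one above, with all losses multiplied by $L/(3\ell)$. Equivalently, we run the unscaled instance with effective stepsizes $h_r=\eta_rL/(3\ell)\le1/(3\ell)$.

*Step 1: the reference path.* Let $Z=M\kappa+3$, and assign to round $r$ the duration $h_r/Z$. Going backward from round $R-1$, divide the rounds into phases $j=0,1,\dots$. Phase $j$ is the shortest next block whose total duration $d_j$ is at least $q^j$. Stop at the first incomplete phase, which may be empty. Call its index $J-1$, and set $d_{J-1}=q^{J-1}$. Then $\chi_j:=q^j/d_j\in[1-1/\ell,1]$ for all $j$.

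During phase $j$, the reference point $\bar x_r$ moves with velocity $e_j/d_j$ along the segment from $y_{j+1}$ to $y_j$. We place $x_0=\bar x_0$ on the segment from $y_J$ to $y_{J-1}$ so that it reaches $y_{J-1}$ at the end of the incomplete phase. Thus $\bar x_R=y_0$, and

$$D^2\lesssim q^{\beta J}\lesssim\Big(1+L\sum_r\eta_r\Big)^\beta .\tag{9}$$

*Step 2: decomposition of the velocity.* Fix a phase $j$. Set $\pi_l=1$ for $l\ge j$ and $\pi_l=0$ for $l<j$, with one exception. If $j\ge m_0$, choose $\pi_{j-m_0}$ so that

$$\varepsilon\sum_{l=0}^J\pi_lF_l=\chi_j\bar\sigma F_j .$$

Then $|\pi_{j-m_0}|\le(\theta+\varepsilon C_1)F_j/(\varepsilon F_{j-m_0})\le1$. Define $\zeta_i$ by

$$\zeta_iF_i=\chi_j\sigma_{i-j}F_i-\varepsilon\sum_{l\ge i}\pi_lF_l .$$

Taking inner products with the basis $y_0,\dots,y_J$ and using (d), we obtain

$$-\frac{e_j}{d_j}=\sum_i\zeta_iF_i\nabla(t_i-t_{i-1})+\varepsilon\sum_l\pi_lF_l\nabla t_l .\tag{10}$$

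We have $|\zeta_i-\chi_j\sigma_{i-j}|\le\varepsilon C_1$. For large $\Lambda$, it follows that

$$\zeta_j,\zeta_{j+1}\in[1,\kappa],\qquad|\zeta_i|\le\kappa\ \text{ for all }i,\qquad|\zeta_i|\le1\ \text{ if }|i-j|\ge M-1 .\tag{11}$$

For $i\le j-m_0$, property (b) gives $|\zeta_i|F_i\lesssim F_jq^{-(j-i)}$. Summing geometric series on both sides of $j-m_0$ yields

$$\sum_iq^{-\beta i}F_i^2(\zeta_i^2+\pi_i^2)\lesssim q^{(\beta-2)j}.\tag{12}$$

*Step 3: participation.* In phase $j$, assign the following weights to the types:

- Types $j$ and $j+1$ modulo $M$ get $\zeta_j$ and $\zeta_{j+1}$.
- The other types below $M$ get $\kappa$, and type $M$ gets $1$.
- The two zero types get $1+\kappa-\zeta_j$ and $1+\kappa-\zeta_{j+1}$.

All weights $w_m$ lie in $[1,\kappa]$, and they sum to $Z$. Use any sampling rule that includes each agent of type $m$ with probability $w_m/Z$, for example one that draws a single type. Then (2) holds with $a=(M+3)/Z$ and $b=\kappa a$.

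*Step 4: tracking.* Prescribe the slope $\zeta_iF_i/w_{i\bmod M}$ for $\phi_i$, and the slope $\varepsilon\pi_iF_i$ for $\psi_i$. By (11), each slope lies in the corresponding clipping interval.

On the current segment, the arguments of $\phi_j$, $\phi_{j+1}$ and $\psi_l$ with $l\ge j$ are nonnegative, and their prescribed slopes are maximal. All other arguments are zero. In either situation, a term of index $i$ attains its prescribed slope $s$ when $t_i$ is increased by $s/(\Lambda q^{\beta i})$. Within one agent, these shifts do not affect each other's terms.

Each agent therefore has a point at which all its terms have the prescribed slopes. Take these as the points $z_r^i$ of Lemma 4. The required recursion for $\bar x_r$ is (10). By (c), (7) and (12), the required bounds hold with $N_r^2\lesssim q^{(\beta-2)j}$ in phase $j$. Hence

$$\mathbb E\|x_R-y_0\|^2\lesssim\frac1\Lambda\sum_jq^jq^{(\beta-2)j}\lesssim\frac1\Lambda .$$

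*Step 5: conclusion.* At $y_0$ we have $t_0=1$. Fix $\Lambda=\Lambda(\kappa,\beta)$ so large that $t_0(x_R)\ge1/2$ with probability at least $1/2$. On this event $u_0=1$, so Lemma 6 gives $\|\nabla f(x_R)\|\gtrsim1$. After rescaling the losses, $\mathbb E\|\nabla f(x_R)\|^2\gtrsim L^2$. Together with (1) and (9), this proves (5). Finally, (9) gives $J=\mathcal O(\log(R+1))$. ∎

The quadratic case rests on a different, self-similar trajectory.

**Lemma 7.** Let $\alpha_q<\beta<1$. There are $\delta'<\delta$ and $\varepsilon>0$ with the following property. For any $h_0,\dots,h_{R-1}\in(0,\varepsilon]$, there are symmetric matrices $B\succ0$ and $B_r$, and vectors $\bar x_r$, such that

$$\|B\|\lesssim1,\qquad(1-\delta')B\preceq B_r\preceq(1+\delta')B,\qquad\bar x_{r+1}=(I-h_rB_r)\bar x_r,$$

$$\|\bar x_0\|^2\lesssim\Big(1+\sum_rh_r\Big)^\beta,\qquad\langle\bar x_R,B\bar x_R\rangle\gtrsim1,\qquad\|B\bar x_R\|\gtrsim1 .$$

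*Proof:* Put $\omega=\beta/(2-\beta)$ and $Y(\tau)=e^{-\omega\tau}(1+(1+\omega)\tau)$. Then $Y'(\tau)-Y(\tau)=-(1+\omega)^2\tau e^{-\omega\tau}$.

Under the Gamma density proportional to $\tau^{-\beta}e^{-2\omega\tau}$, the variable $(1+\omega)\tau$ has mean $(1-\omega)/(2\omega)$ and second moment $(1-\omega)/(2\omega^2)$. Consequently,

$$\frac{\int_0^\infty(Y'-Y)^2\tau^{-\beta}d\tau}{\int_0^\infty Y^2\tau^{-\beta}d\tau}=1-\omega^2=\frac{4(1-\beta)}{(2-\beta)^2}<\delta^2 .\tag{13}$$

The last inequality is equivalent to $\beta>\alpha_q$. Fix $\delta'\in(\sqrt{1-\omega^2},\delta)$.

Let $s_r=1+\sum_{m\ge r}h_m$. Let $\lambda_j=e^{-\varepsilon j}/\varepsilon$ for $j=0,1,\dots$, stopping at the first value that is at most $\varepsilon/s_0$. Define

$$B=\operatorname{diag}(\lambda_j),\qquad(\bar x_r)_j=\sqrt\varepsilon\,\lambda_j^{-\beta/2}Y(\lambda_js_r).$$

Fix $r<R$, and put $u=B^{1/2}\bar x_r$ and $v=B^{-1/2}(\bar x_r-\bar x_{r+1})/h_r-u$. With $\tau_j=\lambda_js_r$, the mean value theorem gives $\tilde\tau_j\in[(1-\varepsilon)\tau_j,\tau_j]$ such that

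$$s_r^{1-\beta}\|u\|^2=\varepsilon\sum_j\tau_j^{1-\beta}Y(\tau_j)^2,\qquad s_r^{1-\beta}\|v\|^2=\varepsilon\sum_j\tau_j^{1-\beta}\big(Y'(\tilde\tau_j)-Y(\tau_j)\big)^2 .$$

These are Riemann sums in $\ln\tau$ with mesh $\varepsilon$, and the grid covers $[\varepsilon,1/\varepsilon]$. For $\varepsilon\le1/4$, the summands are $\mathcal O(\tau_j^{1-\beta}e^{-\omega\tau_j})$. As $\varepsilon\to0$, the sums therefore converge to the two integrals in (13), uniformly in $r$ and in the schedule. Fix $\varepsilon$ so small that always $\|v\|\le\delta'\|u\|$.

A scaled reflection gives a symmetric $E_r$ with $E_ru=v$ and $\|E_r\|\le\delta'$. The matrix $B_r=B^{1/2}(I+E_r)B^{1/2}$ satisfies the required bounds and recursion. Since $Y$ is bounded, $\|\bar x_0\|^2\lesssim\sum_j\lambda_j^{-\beta}\lesssim s_0^\beta$. Since $s_R=1$, the coordinate $j=0$ alone gives the two lower bounds. ∎

*Proof of Theorem 2, quadratic case:* Apply Lemma 7 with $h_r=c_0\eta_rL$, where $c_0$ is a small constant. Using the stepsizes of round $r$, define

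$$H_r=\frac1{\eta_l}\Big(I-\big(I-h_rB_r/\eta_g\big)^{1/K}\Big).$$

For $0\le w<1$, we have $w/K\le1-(1-w)^{1/K}\le w/(K(1-w))$. Hence

$$c_0LB_r\preceq H_r\preceq\frac{c_0LB_r}{1-\|h_rB_r\|}.$$

For small $c_0$, this gives $(1-\delta)c_0LB\preceq H_r\preceq(1+\delta)c_0LB\preceq LI$.

For each $r$, create $S$ agents with Hessian $H_r$ and $S$ agents with Hessian $2c_0LB-H_r$. The second matrix obeys the same bounds as the first, and $\nabla^2f=c_0LB$. Let the first group form the cohort of round $r$. Then Assumption 2 holds with $a=1-\delta$ and $b=1+\delta$.

Algorithm 1 now performs exactly $x_{r+1}=(I-h_rB_r)x_r$. Starting it at $\bar x_0$, Lemma 7 gives (5). ∎

## IV. Extension to Network Setting

We now remove the server. Agent $i$ holds $x_i^t$, and $X^t$ stacks these vectors. Matrices of size $n\times n$ act on $X^t$ blockwise. The initial states are arbitrary.

**Algorithm 2: Decentralized SGD.** For $t=0,\dots,T-1$:

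1. The agents compute stochastic gradients $\nabla f_i(x_i^t,\xi_i^t)$, which we stack in $U^t$.
2. A symmetric doubly stochastic matrix $W^t$ is drawn. Given the past, it is independent of these samples.
3. The agents set $X^{t+1}=\big((1-\eta L)I+\eta LW^t\big)(X^t-\eta U^t)$.

This is the decentralized method of [1] with lazy mixing.

**Assumption 3.** The expected Laplacians $\mathcal L_t=I-\mathbb E_tW^t$ satisfy $a\mathcal L\preceq\mathcal L_t\preceq b\mathcal L$ for a fixed graph Laplacian $\mathcal L$ and constants $0<a\le b$. Again $\kappa=b/a$.

For example, suppose that the links of a fixed mixing matrix $W$ fail, and that each link survives with conditional probability in $[a,b]$. Then Assumption 3 holds with $\mathcal L=I-W$. The failures may be correlated across links and may depend on the past.

We measure the local losses and the disagreement by

$$h(X)=\sum_if_i(x_i),\qquad Q(X)=\tfrac L2\langle X,\mathcal LX\rangle .$$

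Let $X^*$ stack $n$ copies of $x^*$.

**Theorem 3.** Let Assumptions 1 and 3 hold. If $\beta:=\alpha_q-84\kappa\eta L>0$, then

$$\mathbb E\big[h(X^T)+aQ(X^T)\big]\le\frac{10\|X^0-X^*\|^2}{\eta T^\beta}.$$

Conversely, let $\alpha_q<\beta<1$. For every $T$ and $\eta\le1/L$, some instance with $f_i\equiv0$, $a=1$ and $b=\kappa$ has

$$Q(X^T)\gtrsim\frac{L\|X^0-X^*\|^2}{(1+\eta LT)^{\beta}}>0 .$$

The exponent is $\alpha_q$ even though the losses are only convex. The reason is that only the quadratic disagreement term drifts. If $\mathcal L$ has spectral gap $\lambda>0$, then (1) also bounds the loss of the agents' mean model by $\frac2n\big(h(X^T)+Q(X^T)/\lambda\big)$.

*Proof of the upper bound:* Let $Q_t(X)=\frac L2\langle X,\mathcal L_tX\rangle$. Write $X=X^t$ and $X^{t+1}=X-\eta V$. Using (1) and $0\preceq I-W^t\preceq2I$, we obtain

$$\mathbb E_tV=\nabla h(X)+\nabla Q_t(X)-\eta L\mathcal L_t\nabla h(X),\qquad\mathbb E_t\|V\|^2\le4Lh(X)+8LQ_t(X).$$

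By the Cauchy–Schwarz inequality, for any $Z$,

$$|\langle\mathcal L_t\nabla h(X),Z-X\rangle|\le2\big(h(X)+Q_t(X)+Q_t(Z)\big).$$

It follows that

$$\begin{aligned}\mathbb E_t\|X^{t+1}-Z\|^2\le{}&\|X-Z\|^2+2\eta\big(h(Z)-h(X)\big)+2\eta\langle\nabla Q_t(X),Z-X\rangle\\&+14\eta^2L\big(h(X)+h(Z)+Q_t(X)+Q_t(Z)\big).\end{aligned}$$

Apply the convex case of Lemma 2 to the pair $(h,h)$, for which the drift ratio is one. Apply the quadratic case to the pair $(Q,Q_t)$. Lemma 1 then holds with $\Psi=\eta(c_1h+c_2Q)$, where $c_1\ge1$ and $c_2\ge b$. Since $h+Q_0$ is $3L$-smooth, (1) gives

$$(h+aQ)(X^T)\le2(h+bQ)(Z)+3L\|X^T-Z\|^2\le\tfrac2\eta\big(\Psi(Z)+\|X^T-Z\|^2\big).$$

Taking expectations proves the bound.

*Proof of the lower bound:* Apply Lemma 7 with $R=T$ and $h_t=c_0\eta L$. Put

$$C_t=c_0B_t(I-c_0B_t)^{-1},\qquad C_*=(1-\delta)c_0B .$$

For small $c_0$, we have $C_*\preceq C_t\preceq\kappa C_*$.

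Let $\gamma$ be the standard Gaussian measure on the space where $B$ acts. For $C\succ0$, let $\mathcal N_C$ be the Ornstein–Uhlenbeck operator on $L^2(\gamma)$ with Dirichlet form $\int\langle\nabla\varphi,C\nabla\varphi\rangle\,d\gamma$. Its resolvent $P_C=(I+\mathcal N_C)^{-1}$ is self-adjoint, preserves positivity and fixes constants (see, e.g., [17]). Gaussian integration by parts shows that $\mathcal N_C$ maps the linear function $\langle x,\cdot\rangle$ to $\langle Cx,\cdot\rangle$. Hence $I-P_{C_t}$ acts on linear functions as $C_t(I+C_t)^{-1}=c_0B_t$.

Resolvents reverse the order of quadratic forms. Also, $\kappa y/(1+\kappa y)\le\kappa y/(1+y)$ for $y\ge0$. Therefore

$$I-P_{C_*}\preceq I-P_{C_t}\preceq I-P_{\kappa C_*}\preceq\kappa(I-P_{C_*}).\tag{14}$$

Partition the space into $n$ cells of equal measure, using dyadic quantiles in each coordinate. Let $\Pi$ be the conditional expectation on this partition, and let each cell be an agent with a scalar state. On the range of $\Pi$, define

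$$W^t=\Pi P_{C_t}\Pi,\qquad\mathcal L=I-\Pi P_{C_*}\Pi,\qquad X^0=\Pi\langle\bar x_0,\cdot\rangle .$$

The matrices $W^t$ are symmetric and doubly stochastic, and (14) gives Assumption 3. The initial states have mean zero. With $X^*=0$, we have $\|X^0-X^*\|^2/n\le\|\bar x_0\|^2\lesssim(1+\eta LT)^\beta$.

As the partition is refined, $\Pi\to I$ strongly. Since $T$ is fixed, $X^T\to\langle\bar x_T,\cdot\rangle$ in $L^2(\gamma)$. Thus

$$\frac{Q(X^T)}n\to\frac L2\big\langle\bar x_T,C_*(I+C_*)^{-1}\bar x_T\big\rangle\gtrsim L .$$

A fine enough partition gives the claim. ∎

## V. Numerical Values

By Theorems 1 and 2, the current model needs $\epsilon^{-1/\alpha+o(1)}$ rounds in the worst case to reach loss $\epsilon$. The table evaluates the formulas; it is not a simulation.

| Drift ratio $\kappa$ | $\alpha_c$ | Rounds, convex | $\alpha_q$ | Rounds, quadratic |
|---|---|---|---|---|
| 1 | 1 | $\epsilon^{-1}$ | 1 | $\epsilon^{-1}$ |
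| 4 | 2/5 | $\epsilon^{-5/2}$ | 8/9 | $\epsilon^{-9/8}$ |
| 9 | 1/5 | $\epsilon^{-5}$ | 3/4 | $\epsilon^{-4/3}$ |
| 25 | 1/13 | $\epsilon^{-13}$ | 5/9 | $\epsilon^{-9/5}$ |

Near $\kappa=1$, the exponent drops to first order in $\kappa-1$ for convex losses, but only to second order for quadratic ones. An analysis restricted to least squares therefore understates the effect of drift.

## VI. Conclusion

Over-parameterization removes the bias caused by uneven participation, but participation that changes over time still slows the current model polynomially. The exact exponent is $2/(\kappa+1)$ for convex Local SGD. It is $4\sqrt\kappa/(1+\sqrt\kappa)^2$ for least squares and for drifting networks. Local steps, larger cohorts and decaying stepsizes do not restore the $1/R$ rate of Local SGD, whereas averaging the whole history does.

Two refinements remain open. First, the lower bounds with exponent $\alpha_q$ use the full generality of Assumptions 2 and 3, so the exponent may be larger when each individual probability is confined to an interval. Second, in the convex lower bound, $n$ and $\rho$ grow as $\beta$ approaches $\alpha_c$, and the exact exponent for prescribed values of these two parameters is unknown.

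## References

[1] T. Qin, J. Yevale, and S. R. Etesami, "Communication-efficient local SGD for over-parametrized models with partial participation," *IEEE CDC*, 2023.

[2] S. Ma, R. Bassily, and M. Belkin, "The power of interpolation: Understanding the effectiveness of SGD in modern over-parametrized learning," *ICML*, 2018.

[3] S. Vaswani, F. Bach, and M. Schmidt, "Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron," *AISTATS*, 2019.

[4] T. Qin, S. R. Etesami, and C. A. Uribe, "Faster convergence of local SGD for over-parameterized models," arXiv:2201.12719, 2022.

[5] K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov, "The minimax complexity of federated optimization under interpolation: The role of oracle models," arXiv:2610.38354, 2026.

[6] H. Eichner, T. Koren, H. B. McMahan, N. Srebro, and K. Talwar, "Semi-cyclic stochastic gradient descent," *ICML*, 2019.

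[7] S. Wang and M. Ji, "A unified analysis of federated learning with arbitrary client participation," *NeurIPS*, 2022.

[8] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su, "Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning," arXiv:2609.04763, 2026.

[9] A. Varre, L. Pillaud-Vivien, and N. Flammarion, "Last iterate convergence of SGD for least-squares in the interpolation regime," *NeurIPS*, 2021.

[10] A. Attia, M. Schliserman, U. Sherman, and T. Koren, "Fast last-iterate convergence of SGD in the smooth interpolation regime," arXiv preprint, 2025.

[11] G. Garrigos, D. Cortild, L. Ketels, and J. Peypouquet, "Last-iterate complexity of SGD for convex and smooth stochastic problems," arXiv preprint, 2025.

[12] I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry, "How catastrophic can catastrophic forgetting be in linear regression?" *COLT*, 2022.

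[13] M. Zamani and F. Glineur, "Exact convergence rate of the last iterate in subgradient methods," arXiv:2307.11134, 2023.

[14] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," *ICML*, 2013.

[15] Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: A novel approach," *Mathematical Programming*, vol. 145, 2014.

[16] L. C. Piccinini and S. Spagnolo, "On the Hölder continuity of solutions of second order elliptic equations in two variables," *Annali della Scuola Normale Superiore di Pisa*, vol. 26, 1972.

[17] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
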